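# On the exceptional sets of adaptive credible intervals for point evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pointwise confidence intervals in the mildly ill-posed Gaussian white noise model with trigonometric eigenbasis, for signals in hyperrectangles of regularity above $1/2$. Szabó obtained credible intervals for self-similar signals by subtracting $1/2$ from the marginal likelihood estimator of the prior regularity. We determine how much shorter intervals can be if coverage may fail on a small set of points. For self-similar signals, subtracting $s\in(0,1/2]$ gives intervals which, without inflation, asymptotically keep their level outside a set of Hausdorff dimension at most $1-2s$. For $s<1/2$, every procedure with intervals this short fails on a set of that dimension, at a Baire generic signal of a nondegenerate self-similar class. Without self-similarity we find the optimal length exponent for every permitted dimension $d<1$. Adaptation to a smoother class of unknown radius is impossible if $d\le1/2$, and is possible on an explicit range of regularities if $d>1/2$.

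## 1 Introduction

The uncertainty about an unknown function is usually displayed by drawing a credible interval at every point. With Gaussian priors there is a conflict in tuning these intervals. For a signal of regularity $\beta$, a prior of regularity $\beta$ is best for recovering the whole function, whereas regularity $\beta-1/2$ is best for recovering its value at a point [15]. It was therefore suggested in [14] to subtract $1/2$ from the marginal likelihood estimator of the regularity. Szabó [20] analysed the resulting intervals. For self-similar signals their length adapts to the pointwise minimax rate and dominates the bias, up to a constant. For certain other signals their coverage tends to zero along a subsequence.

The subtraction lengthens every interval by a power of the sample size, although a given signal has the largest possible bias at only a few points. We ask how much of this length can be saved, and at how many points coverage is then lost. We also ask whether giving up these points makes self-similarity unnecessary.

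The two extreme cases are well understood. If coverage is required at every point, adaptation is impossible in general [16], but it becomes possible under self-similarity [10, 5, 1]. At the other extreme one asks for coverage on average, or at all but a proportion of the points [22, 17, 11]. In this sense Cai, Low and Ma [6] adapt over a range of regularities $[\beta_0,2\beta_0]$, as is possible for $L_2$-balls [18]; see [7] for $L_p$-balls. Sniekers and van der Vaart [19] show that adaptive Gaussian credible intervals cover at most design points under a polished tail condition. These criteria do not distinguish between sets of Lebesgue measure zero, and we know of no sharp result for all procedures in the range between the two extremes.

We describe this range through the Hausdorff dimension of the set where coverage fails, for the trigonometric basis and regularities above $1/2$. Under self-similarity, subtracting $s$ leaves an exceptional set of dimension at most $1-2s$. On nondegenerate self-similar classes no procedure, Bayesian or not, does better with intervals of the same length. Without self-similarity there is a transition at dimension $1/2$. Up to this value there is no adaptation at all. Above it a range of adaptation opens, which in the direct problem grows to $[\beta_0,2\beta_0]$ as the dimension tends to one. The lower bounds concern fixed signals and subsequences of sample sizes, and they hold for topologically generic signals.

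Several ingredients are borrowed. The relation between a loss $s$ of local regularity and the dimension $1-2s$ is familiar from multifractal analysis, as is its sharpness for generic functions [12, 2, 4]. Those results concern a function or its partial sums, whereas our lower bounds apply to arbitrary statistical procedures. The transition at $1/2$ comes from the change in detection rates when about $\sqrt N$ out of $N$ coordinates are nonzero; see [3]. Building a bad signal from widely separated frequency blocks follows [10, 21, 20].

Section 2 introduces the model and states the results. Sections 3 to 5 contain the proofs, and three auxiliary lemmas are in the Appendix.

## 2 Main results

We observe
$$X_i=\kappa_i\theta_{0,i}+n^{-1/2}Z_i,\qquad i=1,2,\dots,$$
where the $Z_i$ are independent standard normal and the known numbers $\kappa_i$ satisfy $C^{-1}i^{-p}\le\kappa_i\le Ci^{-p}$ for some $p\ge0$. A sequence $\theta$ is identified with the function $\theta(t)=\sum_i\theta_i\varphi_i(t)$ on $[0,1]$, where
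$$\varphi_1=1,\qquad\varphi_{2m}(t)=\sqrt2\cos(2\pi mt),\qquad\varphi_{2m+1}(t)=\sqrt2\sin(2\pi mt).$$

For $\beta>1/2$ and $M>0$ let $\Theta^\beta(M)=\{\theta:\theta_i^2\le Mi^{-1-2\beta}\text{ for all }i\}$. Its self-similar part $\Theta_{ss}^\beta(M)$ consists of the elements with
$$\sum_{N\le i\le\rho N}\theta_i^2\ge\varepsilon MN^{-2\beta}\qquad\text{for all integers }N\ge N_0,$$
for fixed $\varepsilon>0$, $\rho\ge2$ and $N_0$. We call this class *nondegenerate* if $\varepsilon<(1-\rho^{-2\beta})/(2\beta)$. For $\varepsilon$ above this value the class is empty.

Both classes are compact in the $\ell_1$-metric. A property holds for *generic* $\theta_0$ in a class if it holds on a countable intersection of dense open subsets of the class. By Baire's theorem such $\theta_0$ are dense.

### 2.1 Exceptional sets

A *procedure* is a sequence of closed intervals $C_n(t)$, $t\in[0,1]$, whose endpoints are jointly measurable in $(t,X)$. Fix $\gamma\in(0,1)$. The *exceptional set* of the procedure at $\theta_0$ is
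$$E(\theta_0)=\Big\{t:\liminf_{n\to\infty}P_{\theta_0}\big(\theta_0(t)\in C_n(t)\big)<1-\gamma\Big\}.$$
We write $\dim$ for Hausdorff dimension, and $\mathcal H^d_\infty(S)$ for the infimum of $\sum_k|I_k|^d$ over countable covers of $S$ by intervals. If $\mathcal H_\infty^d(S)=0$, then $\dim S\le d$.

The procedure has *length exponent $z$ at $\theta_0$* if $|C_n(t)|=O_{P_{\theta_0}}(n^{-z})$ for Lebesgue almost every $t$. No uniformity in $t$ or $\theta_0$ is required, so the procedure may widen its intervals at points it finds suspicious.

The procedure *collapses in dimension $d$ at $\theta_0$* if there are a compact set $F$ with $\dim F\ge d$ and a sequence $n_k\to\infty$ such that
$$\sup_{t\in F}P_{\theta_0}\big(\theta_0(t)\in C_{n_k}(t)\big)\to0.$$
In that case $\dim E(\theta_0)\ge d$ for every $\gamma$.

Throughout the paper $s$ and $d$ are linked by $d=1-2s$. The results involve the two exponents
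$$x(\beta,d)=\frac{\beta-s}{2\beta+2p+d},\qquad y(\beta,d)=\frac{\beta-s}{2\beta+2p+\min(d,1/2)}.$$
Both are continuous and strictly increasing in $d\in[0,1]$. The value $x(\beta,0)$ is the exponent in [20], and $x(\beta,1)$ is the minimax exponent for $L_2$-loss.

### 2.2 Bayesian approach

Take the prior $\bigotimes_iN(0,i^{-1-2\alpha})$ with $\alpha>0$, and put $\lambda_i(\alpha)=n\kappa_i^2/(n\kappa_i^2+i^{1+2\alpha})$. The posterior of $\theta(t)$ is normal, with mean and variance
$$\hat\theta_\alpha(t)=\sum_i\frac{\lambda_i(\alpha)}{\kappa_i}X_i\varphi_i(t),\qquad\sigma_n^2(t,\alpha)=\sum_i\frac{\lambda_i(\alpha)}{n\kappa_i^2}\varphi_i^2(t).$$
For a fixed large $A$, let $\hat\alpha_n$ be the smallest maximizer over $[0,A]$ of the marginal log-likelihood
$$\frac12\sum_i\Big(\log\big(1-\lambda_i(\alpha)\big)+n\lambda_i(\alpha)X_i^2\Big).$$
With $\zeta$ the standard normal $(1-\gamma/2)$-quantile, the credible interval with shift $s$ is
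$$C_n(t)=\big[\hat\theta_\alpha(t)-\zeta\sigma_n(t,\alpha),\ \hat\theta_\alpha(t)+\zeta\sigma_n(t,\alpha)\big]\Big|_{\alpha=\hat\alpha_n-s}.\tag{1}$$
We take $C_n(t)=\mathbb R$ if $\hat\alpha_n\le s$. The intervals of [20] have $s=1/2$ and are inflated by a large constant. We use no inflation.

**Theorem 1.** *Let $0<s\le1/2$, $1/2<\beta\le A-1$ and $\theta_0\in\Theta_{ss}^\beta(M)$. With probability tending to one, the intervals (1) have length of order $n^{-x(\beta,1-2s)}$, uniformly in $t$. Their exceptional set satisfies $\dim E(\theta_0)\le1-2s$.*

For example, let $p=0$ and $\beta=1$. The shift $1/2$ gives length $n^{-1/4}$. The shift $1/4$ gives length $n^{-3/10}$, with an exceptional set of dimension at most $1/2$.

### 2.3 Negative results

This trade-off cannot be improved, even when $\beta$ and $M$ are known.

**Theorem 2.** *Let $0<d\le1$ and $\beta>1/2$. Let $\mathcal T$ be either $\Theta^\beta(M)$ or a nondegenerate class $\Theta^\beta_{ss}(M)$. A procedure with length exponent $x(\beta,d)$ at every element of $\mathcal T$ collapses in dimension $d$ at generic $\theta_0\in\mathcal T$.*

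Theorems 1 and 2 together give the exact size of the exceptional set.

**Corollary 1.** *Let $0<s<1/2$ and $1/2<\beta\le A-1$. For generic $\theta_0$ in a nondegenerate class $\Theta_{ss}^\beta(M)$, the intervals (1) have $\dim E(\theta_0)=1-2s$.*

*Remark.* Theorem 2 and Corollary 1 of [20] assert more than pointwise coverage. They claim coverage at all $t$ simultaneously, with probability tending to one uniformly over the class, at length $O(n^{-x(\beta,0)})$. On a nondegenerate class no procedure has this property, since a logarithmic factor is needed (Lemma 5). We do not use these assertions.

### 2.4 Dropping self-similarity

Suppose now that we only know that $\theta_0\in\Theta^{\beta_0}(M)$, and that we want shorter intervals when $\theta_0$ is smoother. There is then a second obstruction, which needs a length bound only at trigonometric polynomials.

**Theorem 3.** *Let $0<d\le1$ and $\beta_0>1/2$. A procedure with length exponent $y(\beta_0,d)$ at every finitely supported element of $\Theta^{\beta_0}(M)$ collapses in dimension $d$ at generic $\theta_0\in\Theta^{\beta_0}(M)$.*

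There are no further obstructions, even if the coverage has to be simultaneous and uniform over the class.

**Theorem 4.** *Let $0\le d<1$, $\beta_0>1/2$ and $M>0$. There is a procedure with the following properties.*

*(i) For each $\theta_0\in\Theta^{\beta_0}(M)$ there are nonrandom sets $E_n(\theta_0)$, decreasing in $n$, such that for every $d'>d$*
$$\sup_{\theta_0}\mathcal H^{d'}_\infty\big(E_n(\theta_0)\big)\to0,\qquad\inf_{\theta_0}P_{\theta_0}\big(\theta_0(t)\in C_n(t)\ \text{for all }t\notin E_n(\theta_0)\big)\to1.$$
*In particular $\dim E(\theta_0)\le d$.*

*(ii) For all $\beta\ge\beta_0$ and $M'>0$, uniformly over $\theta_0\in\Theta^{\beta_0}(M)\cap\Theta^\beta(M')$,*
$$P_{\theta_0}\Big(\sup_t|C_n(t)|\le n^{-\min\{x(\beta,d),\,y(\beta_0,d)\}}\Big)\to1.$$

**Corollary 2.** *Let $0\le d<1$ and $\beta\ge\beta_0>1/2$. Consider the procedures with $\dim E(\theta_0)\le d$ for all $\theta_0\in\Theta^{\beta_0}(M)$. The largest length exponent that such a procedure can have throughout $\Theta^{\beta_0}(M)\cap\bigcup_{M'}\Theta^\beta(M')$ is*
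$$\min\{x(\beta,d),\,y(\beta_0,d)\}.$$

*Proof.* Theorem 4 attains this value. A larger exponent is at least $x(\beta,d')$ or at least $y(\beta_0,d')$ for some $d'\in(d,1]$. The first case is excluded by Theorem 2, applied to $\Theta^\beta(M)\subset\Theta^{\beta_0}(M)$. The second is excluded by Theorem 3. ∎

For $d\le1/2$ the minimum equals $x(\beta_0,d)$, so additional smoothness brings no gain. For $d>1/2$ the exponent $x(\beta,d)$, which is optimal for known $\beta$, is attainable precisely when
$$\beta-s\le\frac{2+4p}{3+4p-2d}\,(\beta_0-s).$$
For $p=0$ the factor is $2/(3-2d)$. It increases from $1$ to $2$ as $d$ goes from $1/2$ to $1$.

## 3 Proof of Theorem 1

We write $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$, and $\lesssim$ for an inequality up to a constant factor.

By Lemma 3.11 of [21], for $\beta\le A-1$ and $\theta_0\in\Theta_{ss}^\beta(M)$ there is a constant $K$ such that $P_{\theta_0}(|\hat\alpha_n-\beta|\le K/\log n)\to1$. We may therefore restrict attention to
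$$\alpha\in\mathcal A_n=[\beta-s-K/\log n,\ \beta-s+K/\log n].$$
Put $N=n^{1/(2\beta+2p+d)}$ and $r_n=N^{p+1/2}n^{-1/2}=n^{-x(\beta,d)}$. Uniformly on $\mathcal A_n$,
$$\lambda_i(\alpha)\asymp\min\{1,(N/i)^{1+2\alpha+2p}\}.\tag{2}$$
Since $\beta-s>0$ and $\varphi_{2m}^2+\varphi_{2m+1}^2=2$, this gives $\sigma_n(t,\alpha)\asymp r_n$ uniformly in $t$ and $\alpha$. This proves the claim on the length.

The error of the posterior mean is
$$\hat\theta_\alpha(t)-\theta_0(t)=r_n\sum_ic_i(\alpha)Z_i-\sum_i\big(1-\lambda_i(\alpha)\big)\theta_{0,i}\varphi_i(t),\qquad c_i(\alpha)=\frac{\lambda_i(\alpha)\varphi_i(t)}{\sqrt n\,\kappa_ir_n}.\tag{3}$$

**The stochastic term.** Fix any $t$ and let $S^2(\alpha)=\sum_ic_i^2(\alpha)$. By (2) we have $S\asymp1$. Also $r_nS\le\sigma_n$, because $\lambda_i^2\le\lambda_i$. We show that
$$S(\alpha)^{-1}\sum_ic_i(\alpha)Z_i\,\Big|_{\alpha=\hat\alpha_n-s}\ \rightsquigarrow\ N(0,1).\tag{4}$$

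From (2) and $|\lambda_i'|\le2\lambda_i\log i$ we obtain, on $\mathcal A_n$,
$$|c_i|+\frac{|c_i'|}{\log n}\lesssim F_i:=N^{-1/2}\min(1,N/i)\Big(1+\frac{\log i}{\log n}\Big).$$
Here $\sum_iF_i^2\lesssim1$ and $\max_iF_i\lesssim N^{-1/2}$. A supremum over $\mathcal A_n$ is at most the absolute value at an endpoint plus the integral of the absolute derivative. Hence, for independent centred variables $\eta_i$ and $k=1,2$,
$$\mathrm E\sup_{\mathcal A_n}\Big|\sum_ic_i^k\eta_i\Big|\lesssim\Big(\sum_iF_i^{2k}\,\mathrm E\eta_i^2\Big)^{1/2}.\tag{5}$$

The estimator $\hat\alpha_n$ is measurable with respect to $\mathcal F=\sigma(|X_i|:i\ge1)$. Given $\mathcal F$, the $Z_i$ are independent. Their conditional means $m_i$ and variances $v_i$ are functions of $|X_i|$. With $\xi_i=\sqrt n\kappa_i\theta_{0,i}$ and $Y_i=\xi_i+Z_i$,
$$m_i=Y_i\tanh(\xi_iY_i)-\xi_i.$$
Thus $|m_i|\le|\xi_i|(Y_i^2+1)$. Together with Jensen's inequality this gives $\mathrm Em_i^2\lesssim\min(1,\xi_i^2)$.

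Because $d<1$, we have $\xi_i^2\lesssim ni^{-1-2\beta-2p}\to0$ uniformly over $i\ge N/\log n$. Moreover $\sum_{i<N/\log n}F_i^2\to0$. Therefore $\sum_iF_i^2\,\mathrm Em_i^2\to0$. Since $\mathrm Em_i=0$, $\mathrm Ev_i=1-\mathrm Em_i^2$ and $\mathrm Ev_i^2\le3$, inequality (5) yields
$$\sup_{\mathcal A_n}\Big|\sum_ic_im_i\Big|=o_P(1),\qquad\sup_{\mathcal A_n}\Big|\sum_ic_i^2v_i-S^2\Big|=o_P(1).$$
Finally $\mathrm E\sum_iF_i^3|Z_i-m_i|^3\lesssim N^{-1/2}$. The Berry–Esseen inequality, applied conditionally on $\mathcal F$, now gives (4).

**The bias.** Fix $s'\in(0,s)$ and $d'>1-2s'$. Choose $\delta>0$ so small that $h=2\beta+2p+d+2\delta$ satisfies $(\beta-s')/h>x(\beta,d)$. With $\psi(z)=1/(1+e^z)$, define
$$b_j(t,u,\alpha)=\sum_{i\in B_j}\psi\big(u+\log\kappa_i^2-(1+2\alpha)\log i\big)\,\theta_{0,i}\varphi_i(t).$$
The last sum in (3) equals $\sum_jb_j(t,\log n,\alpha)$.

For $k\ge1$ let $Q_k=[k,k+1]\times[\beta-s-\delta,\beta-s+\delta]$ and $\psi_{jk}=\min(1,2^{jh}e^{-k})$. We have $|\psi'|,|\psi''|\le\psi$. Hence, for $(u,\alpha)\in Q_k$, each of $b_j$, $\partial_ub_j$, $\partial_\alpha b_j$ and $\partial_u\partial_\alpha b_j$ has $L_2(dt)$-norm $\lesssim(j+1)\psi_{jk}2^{-j\beta}$.

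The supremum of $b_j^2$ over $Q_k$ is at most a constant times the sum of the integrals over $Q_k$ of the squares of these four functions. This is the one-dimensional Sobolev inequality, applied in each variable. Lemma 3 then gives
$$\sum_I\sup_{I\times Q_k}b_j^2\lesssim2^j(j+1)^2\psi_{jk}^22^{-2j\beta},$$
where $I$ runs over the dyadic intervals of length $2^{-j}$.

Call $I$ *$k$-bad* if $\sup_{I\times Q_k}|b_j|>k\,\psi_{jk}2^{-j(\beta-s')}$. The number of $k$-bad intervals of length $2^{-j}$ is $\lesssim k^{-2}(j+1)^22^{j(1-2s')}$. So the sum of $|I|^{d'}$ over the $k$-bad intervals of all lengths is $\lesssim k^{-2}$. Consequently the set $D$ of points that lie in a $k$-bad interval for infinitely many $k$ has $\mathcal H_\infty^{d'}(D)=0$.

Let $t\notin D$ and $k=\lfloor\log n\rfloor$. Since $0<\beta-s'<h$, for large $n$ the bias is bounded on $\mathcal A_n$ by
$$k\sum_j\psi_{jk}2^{-j(\beta-s')}\lesssim n^{-(\beta-s')/h}\log n=o(r_n).$$
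By (3), (4) and $r_nS\le\sigma_n$, it follows that $t\notin E(\theta_0)$. Hence $\dim E(\theta_0)\le d'$. Letting $s'\uparrow s$ and $d'\downarrow d$ completes the proof. ∎

## 4 Proof of Theorems 2 and 3

For Theorem 2 put $b=\beta$ and $d_*=d$. For Theorem 3 put $b=\beta_0$, $d_*=\min(d,1/2)$ and $\mathcal T=\Theta^{\beta_0}(M)$. In both cases the assumed length exponent is $z=(b-s)/(2b+2p+d_*)<1/2$. Define
$$w_n=n^{-z}\log n,\qquad W_n(\theta)=\int_0^1P_\theta\big(|C_n(t)|>w_n\big)\,dt,$$
$$\Gamma_n(\theta,t)=P_\theta\big(\operatorname{dist}(\theta(t),C_n(t))\le w_n\big).$$
By dominated convergence, $W_n(\theta)\to0$ whenever the procedure has length exponent $z$ at $\theta$. We will also use the bound
$$\|P_\theta-P_{\theta'}\|_{TV}\le\sqrt n\,\Big(\sum_i\kappa_i^2(\theta_i-\theta_i')^2\Big)^{1/2}.\tag{6}$$

The plan is to add about $N^d$ spikes of width $1/N$ to a given signal. Each spike is too weak to be estimated, and random amplitudes keep their sum inside the hyperrectangle. We then repeat this at ever higher frequencies and intersect the sets on which coverage fails.

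### 4.1 A random perturbation

Let $a=3/(1/2-z)$. For a large integer $N$ put
$$n=\Big\lceil\frac{N^{2b+2p+d_*}}{\log^aN}\Big\rceil,\qquad q=\frac{N^{d-1}}{\log^aN},\qquad\tau=\frac{N^{(d_*-d)/2}}{\log N}.$$
Then $q\to0$, $qN\to\infty$ and $\tau\to0$.

Let $B=\{2N,\dots,4N-1\}$. For a fixed integer $L$ and $0\le k<LN$, let $t_k=k/(LN)$ and $I_k=[t_k,t_k+1/(LN))$. The vectors $e_k=(2N)^{-1/2}(\varphi_i(t_k))_{i\in B}$ satisfy
$$\langle e_k,e_l\rangle=\frac1N\sum_{m=N}^{2N-1}\cos\big(2\pi m(t_k-t_l)\big).$$
So they are orthonormal within each residue class of $k$ modulo $L$.

Let $h_k$ be the function with coefficients $e_{k,i}/(\sqrt n\kappa_i)$ for $i\in B$, and zero otherwise. Then $h_k(t_k)\gtrsim N^{p+1/2}/\sqrt n$ and $\|h_k'\|_\infty\lesssim N^{p+3/2}/\sqrt n$. We can therefore fix $L$, depending only on $C$ and $p$, such that
$$\inf_{I_k}\tau h_k\gtrsim\frac{\tau N^{p+1/2}}{\sqrt n}\asymp N^{-(b-s)}\log^{a/2-1}N\asymp w_n\log N.\tag{7}$$

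Let $\chi_k$ be Bernoulli$(q)$ and $U_k$ uniform on $[-1,1]$, all independent. We write $\mathbb E$ for expectation over these variables. Set
$$\Delta=\tau\sum_k\chi_kU_kh_k,\qquad G=\bigcup_{k:\chi_k=1}I_k.$$

**Lemma 1.** *Fix $\theta^*\in\mathcal T$ and let $\theta=\theta^*+\Delta$. As $N\to\infty$, the following hold.*

*(i) $\max_ii^{1/2+b}|\Delta_i|\to0$ in probability.*

*(ii) Uniformly in $t\in[0,1)$,*
$$q^{-1}\mathbb E\big[1_G(t)\Gamma_n(\theta,t)\big]\le\mathbb EP_\theta\big(|C_n(t)|>w_n\big)+o(1).$$

*(iii) If $d_*\le1/2$, then $\|\mathbb EP_\theta-P_{\theta^*}\|_{TV}\to0$.*

*Proof.* (i) With probability tending to one, $\sum_k\chi_k\le2qLN$. Apply Hoeffding's inequality given the $\chi_k$, and a union bound over $i\in B$. This shows that, with probability tending to one,
$$\max_{i\in B}\Big|\sum_k\chi_kU_k\varphi_i(t_k)\Big|\lesssim\sqrt{qN\log N}.$$
On this event $\max_i\Delta_i^2\lesssim\tau^2qN^{2p}n^{-1}\log N\le N^{-1-2b}/\log N$.

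(ii) Let $t\in I_k$ and $\theta'=\theta-\tau\chi_kU_kh_k$. Then $\theta'$ is independent of $(\chi_k,U_k)$, and $\|P_\theta-P_{\theta'}\|_{TV}\le\tau$ by (6). The left side of (ii) is the conditional expectation of $\Gamma_n(\theta,t)$ given $\chi_k=1$. It is therefore at most
$$\tau+\mathbb EP_{\theta'}\Big(\operatorname{dist}\big(\theta'(t)+\tau U_kh_k(t),\,C_n(t)\big)\le w_n\Big).$$
Integrate over $U_k$ first. If $|C_n(t)|\le w_n$, the event has $U_k$-probability at most $3w_n/(2\tau h_k(t))$, which tends to zero by (7). It remains to note that $P_{\theta'}(|C_n(t)|>w_n)\le P_\theta(|C_n(t)|>w_n)+\tau$.

(iii) After centring and scaling, the observations in $B$ are a standard normal vector plus $L$ independent random shifts, one for each residue class. Convolution does not increase total variation, so by the triangle inequality it suffices to treat one class. By orthonormality, the chi-square divergence for one class is
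$$\Big(1+q^2\big(\mathbb Ee^{\tau^2U_0U_1}-1\big)\Big)^N-1\le e^{Nq^2\tau^4}-1.$$
This tends to zero, because $Nq^2\tau^4\le N^{2d_*-1}/\log^4N$. ∎

### 4.2 The induction step

For a finite measure $\mu$ on $[0,1]$ define the energy
$$\mathcal E(\mu)=\iint g(|t-t'|)\,d\mu(t)\,d\mu(t'),\qquad g(u)=u^{-d}\log^{-a-2}(e/u),\quad g(0)=\infty.$$
For $v\le1$ we have
$$\int_0^vg(u)\,du\le v^{1-d}\log^{-a-1}(e/v).\tag{8}$$
In particular, measures with a bounded density have finite energy.

**Lemma 2.** *Let $V\subset\mathcal T$ be nonempty and open, and let $\delta>0$. Let $\mu$ be a probability measure with bounded density, carried by a compact set $F$. Then there exist an arbitrarily large $n$, a nonempty open $V'\subset V$, and a probability measure $\mu'$ with bounded density, carried by a compact $F'\subset F$, such that*
$$\mathcal E(\mu')\le(1+\delta)\mathcal E(\mu),\qquad\sup_{\theta_0\in V'}\ \sup_{t\in F'}P_{\theta_0}\big(\theta_0(t)\in C_n(t)\big)\le\delta.$$

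*Proof.* Let $H$ bound the density of $\mu$. Take $\eta\in(0,1/4)$ with $2\eta\le\delta$ and $(1+\eta)(1-3\eta)^{-2}\le1+\delta$. We first choose $\theta^*\in V$ such that $\theta=\theta^*+\Delta$ lies in $V$ with probability tending to one, and
$$\limsup_{N\to\infty}\mathbb EW_n(\theta)\le\eta^3/(4H).\tag{9}$$

In the setting of Theorem 3, take any finitely supported $\theta^*\in V$. Lemma 1(i) gives the first property. Lemma 1(iii) gives $\mathbb EW_n(\theta)\le W_n(\theta^*)+o(1)\to0$.

In the setting of Theorem 2, consider the sets
$$\Big\{\vartheta\in\mathcal T:\sup_{n\ge m}W_n(\vartheta)\le\eta^3/(4H)\Big\},\qquad m\ge2.$$
They are closed by (6), and they cover $\mathcal T$. By Baire's theorem one of them contains a nonempty open set $V_1\subset V$. Choose $\theta^*\in V_1$ as in Lemma 4. By Lemma 1(i), $\theta\in V_1$ with probability tending to one. Since $W_n\le1$, this gives (9).

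Now consider the random measure $\nu=q^{-1}1_G\,\mu$. Its total mass has mean one and variance at most $H/(qLN)\to0$. Different cells are selected independently, so by (8)
$$\mathbb E\,\mathcal E(\nu)\le\mathcal E(\mu)+\frac{2H}q\int_0^{1/N}g(u)\,du=\mathcal E(\mu)+o(1).$$
By Markov's inequality, $\mathcal E(\nu)\le(1+\eta)\mathcal E(\mu)$ has probability at least $\eta/2-o(1)$. By Lemma 1(ii), (9) and Markov's inequality, $\int\Gamma_n(\theta,t)\,d\nu(t)>\eta^2$ has probability at most $\eta/4+o(1)$. Hence for every large $N$ some realization satisfies
$$\theta\in V,\qquad\nu(F)\ge1-\eta,\qquad\mathcal E(\nu)\le(1+\eta)\mathcal E(\mu),\qquad\int\Gamma_n(\theta,t)\,d\nu(t)\le\eta^2.$$

Fix such a realization. The set $\{t\in F:\Gamma_n(\theta,t)\le\eta\}$ has $\nu$-mass at least $1-2\eta$, so it contains a compact set $F'$ of mass at least $1-3\eta$. The normalized restriction $\mu'$ of $\nu$ to $F'$ has a bounded density and satisfies the energy bound.

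Finally let $V'$ consist of the $\theta_0\in V$ with $\sup_t|\theta_0(t)-\theta(t)|<w_n$ and $\|P_{\theta_0}-P_\theta\|_{TV}<\eta$. This set is open and contains $\theta$. For $\theta_0\in V'$ and $t\in F'$, the coverage probability is at most $\Gamma_n(\theta,t)+\eta\le\delta$. ∎

### 4.3 Conclusion

We use the Banach–Mazur theorem [13, Theorem 8.33]. Two players alternately choose nonempty open subsets of $\mathcal T$, each contained in the previous one. If the second player can force every point of the intersection to have a given property, then that property is generic.

The second player starts with $F_0=[0,1]$ and Lebesgue measure $\mu_0$. In round $k$ she applies Lemma 2 to the set just chosen by her opponent, with $\mu_{k-1}$, $F_{k-1}$ and $\delta=2^{-k}$. This yields $n_k\ge k$, $\mu_k$, $F_k$ and her move $V_k$. Put $F=\bigcap_kF_k$. Every $\theta_0\in\bigcap_kV_k$ satisfies
$$\sup_{t\in F}P_{\theta_0}\big(\theta_0(t)\in C_{n_k}(t)\big)\le2^{-k}.$$

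The energies $\mathcal E(\mu_k)$ are bounded. A weak limit point of $(\mu_k)$ is a probability measure on $F$, and it has finite energy by lower semicontinuity. For every $d'<d$ we have $u^{-d'}\lesssim g(u)$, so $\iint|t-t'|^{-d'}$ is finite under this measure. A set carrying such a measure has dimension at least $d'$ [8, Theorem 4.13]. Thus $\dim F\ge d$, which proves both theorems. ∎

## 5 Proof of Theorem 4

**Construction.** As for adaptive $L_2$-balls [18], we estimate the size of the bias from quadratic statistics. Write $\ell=\log n$ and $\bar J=\lceil\log_2n\rceil$, and put
$$\theta_0^{(j)}=\sum_{i\in B_j}\theta_{0,i}\varphi_i,\qquad a_j=\|\theta_0^{(j)}\|_2,\qquad T_j=\sum_{i\in B_j}(nX_i^2-1).$$
For $j\le\bar J$ let
$$\hat a_j^2=\min\Big\{M2^{-2j\beta_0},\ 2C^22^{2p(j+1)}n^{-1}\big(T_j+2^{j/2}\ell\big)_+\Big\},$$
and for $j>\bar J$ let $\hat a_j^2=M2^{-2j\beta_0}$. With $\omega_j=2^{js}e^{-\sqrt j}$, define
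$$R(J)=\ell\,2^{J(p+1/2)}n^{-1/2}+\ell\sum_{j>J}\omega_j\hat a_j.$$
Let $\hat J$ be the smallest minimizer of $R$ over $0\le J\le\bar J$. The interval $C_n(t)$ has centre $\sum_{i<2^{\hat J+1}}X_i\varphi_i(t)/\kappa_i$ and radius $R(\hat J)$.

**A good event.** The statistic $T_j$ has mean $\bar T_j=n\sum_{i\in B_j}\kappa_i^2\theta_{0,i}^2$ and variance $2^{j+1}+4\bar T_j$. By Chebyshev's inequality,
$$P_{\theta_0}\big(|T_j-\bar T_j|>\bar T_j/2+2^{j/2}\ell\big)\le2\ell^{-2}+2^{1-j/2}\ell^{-1}.$$
These bounds sum to $O(1/\ell)$ over $j\le\bar J$. Hence, with probability tending to one uniformly in $\theta_0$,
$$a_j\le\hat a_j\lesssim a_j+\sqrt\ell\,\min\big(2^{-j\beta_0},\,2^{j(p+1/4)}n^{-1/2}\big)\qquad\text{for all }j.\tag{10}$$
For $j>\bar J$ this holds automatically, because then $2^{-j\beta_0}\le n^{-1/2}$.

By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $2^J$ is at most twice its maximum modulus on a grid of $O(2^J)$ points. A Gaussian union bound therefore shows that, with probability tending to one,
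$$\sup_t\Big|\sum_{i<2^{J+1}}Z_i\varphi_i(t)/\kappa_i\Big|\le\ell\,2^{J(p+1/2)}\qquad\text{for all }J\le\bar J.\tag{11}$$

**Coverage.** Let
$$E_n(\theta_0)=\big\{t:|\theta_0^{(j)}(t)|>\ell\,\omega_ja_j\text{ for some }j\big\}.$$
These sets decrease in $n$. On the events (10) and (11), we have $\theta_0(t)\in C_n(t)$ for every $t\notin E_n(\theta_0)$.

By Lemma 3, the $j$th inequality in the definition of $E_n(\theta_0)$ holds somewhere in at most a constant times $\ell^{-2}2^{jd}e^{2\sqrt j}$ dyadic intervals of length $2^{-j}$. For $d'>d$ it follows that
$$\mathcal H^{d'}_\infty\big(E_n(\theta_0)\big)\lesssim\ell^{-2}\sum_j2^{-j(d'-d)}e^{2\sqrt j}\to0,$$
uniformly in $\theta_0$. Since $E(\theta_0)\subset\bigcap_nE_n(\theta_0)$, this proves (i).

**Length.** Let $b=\beta_0$ if $d\le1/2$, and $b=\beta$ otherwise. For large $n$ choose $J\le\bar J$ with $2^J\asymp n^{1/(2b+2p+d)}\ell^{-4}$. The first term of $R(J)$ is then $o(n^{-x(b,d)})$.

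If $d\le1/2$, we use $\hat a_j\lesssim2^{-j\beta_0}$. The second term of $R(J)$ is then $\lesssim e^{-\sqrt J}\ell^{1+4b}n^{-x(\beta_0,d)}$, and in this case $x(\beta_0,d)=y(\beta_0,d)$.

If $d>1/2$, we use (10) together with
$$\sum_j2^{js}\min\big(2^{-j\beta_0},\,2^{j(p+1/4)}n^{-1/2}\big)\lesssim n^{-(\beta_0-s)/(2\beta_0+2p+1/2)}=n^{-y(\beta_0,d)}.$$
The second term of $R(J)$ is then $\lesssim e^{-\sqrt J}\ell^{1+4b}\big(n^{-x(\beta,d)}+n^{-y(\beta_0,d)}\big)$.

Since $J\asymp\ell$, the factor $e^{-\sqrt J}\ell^{1+4b}$ tends to zero. As $R(\hat J)\le R(J)$, this proves (ii). ∎

## 6 Appendix

The first lemma is Gallagher's form of the large sieve inequality [9].

**Lemma 3.** *If $f$ is in the span of $\{\varphi_i:i\in B_j\}$, then $\sum_I\sup_If^2\le(1+4\pi)2^j\|f\|_2^2$, where $I$ runs over the dyadic intervals of length $2^{-j}$.*

*Proof.* Sum the inequality $\sup_If^2\le2^j\int_If^2+2\int_I|ff'|$ over $I$, and use $\|f'\|_2\le2\pi2^j\|f\|_2$. ∎

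**Lemma 4.** *Let $\mathcal T$ be as in Theorem 2. A dense set of $\theta^*\in\mathcal T$ has the following property. There are $c>0$ and $i_0$ such that $\theta^*+\Delta\in\mathcal T$ whenever $\Delta_i=0$ for $i\le i_0$ and $|\Delta_i|\le ci^{-1/2-\beta}$ for $i>i_0$.*

*Proof.* For $\Theta^\beta(M)$ take the finitely supported sequences.

For the self-similar class put $u_i=\sqrt Mi^{-1/2-\beta}$, and choose $r\in(0,1/2)$ with $(1-2r)^2(1-\rho^{-2\beta})/(2\beta)\ge\varepsilon$. Given $\theta\in\mathcal T$ and an integer $m$, let $\theta_i^*$ equal $\theta_i$ for $i\le m$, $u_i$ for $m<i\le\rho m$, and $(1-r)u_i$ for $i>\rho m$. Take $c=r\sqrt M$ and $i_0=\rho m$. Then $\theta^*+\Delta\in\Theta^\beta(M)$.

On a window $[N,\rho N]$ with $N\le m$, the coordinates of $\theta^*+\Delta$ dominate those of $\theta$ in absolute value. On a window with $N>m$ they are at least $(1-2r)u_i$, and
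$$\sum_{N\le i\le\rho N}u_i^2\ge M\int_N^{\rho N}v^{-1-2\beta}\,dv=MN^{-2\beta}\,\frac{1-\rho^{-2\beta}}{2\beta}.$$
Thus $\theta^*+\Delta$ is self-similar. Finally $\theta^*\to\theta$ as $m\to\infty$. ∎

The last lemma supports the remark in Section 2.3. It is the classical lower bound argument for the supremum norm.

**Lemma 5.** *For a nondegenerate class $\Theta^\beta_{ss}(M)$ there is $c>0$ such that every procedure satisfies*
$$\limsup_n\inf_{\theta_0\in\Theta_{ss}^\beta(M)}P_{\theta_0}\Big(\theta_0(t)\in C_n(t)\text{ and }|C_n(t)|\le c\,(n/\log n)^{-x(\beta,0)}\text{ for all rational }t\Big)\le\frac12.$$

*Proof.* Take $\theta^*$ from Lemma 4 and $N=\lceil(n/\log n)^{1/(2\beta+2p)}\rceil$. For $0\le k<N$ put
$$f_k(t)=c_0N^{-1/2-\beta}\sum_{m=N}^{2N-1}\cos\big(2\pi m(t-k/N)\big).$$
For small $c_0$ and large $n$, all the signals $\theta^*+f_k$ belong to the class. The Kullback–Leibler divergence of $P_{\theta^*+f_k}$ from $P_{\theta^*}$ is $\lesssim c_0^2nN^{-2\beta-2p}$, which is at most $\frac12\log N$ for small $c_0$. By Fano's inequality, no rule identifies $k$ with average probability above $1/2+o(1)$.

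On the other hand, $f_k(l/N)=c_0N^{1/2-\beta}1_{\{k=l\}}$ for $0\le l<N$. With $c=c_0/2$, the intervals therefore identify $k$ on the event in the statement. ∎
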